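# Exact Speed–Accuracy Limits of Spiking Neural Networks with and without Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-boundary Drift Diffusion Model (DDM) describes choices and reaction times, and it is also the fastest way to reach a given accuracy. A diffusion model has recently been coupled with a one-layer Hawkes network, which raises the question of which spiking networks can really decide as the DDM does. We answer this question for Hawkes networks of arbitrary size, depth and recurrence driven by Poisson inputs. For every finite categorization task, we compute the smallest mean reaction time, as the error probability tends to zero, of linear networks, of nonlinear excitatory networks and of networks with inhibition. The lower bounds are non-asymptotic and hold whatever rule was used to learn the weights. On every task, excitatory networks fall short of Wald's limit, whereas one inhibitory neuron pooling all the inputs is enough to reach it. For two stimuli at low contrast, the geometric means of the optimal reaction times of the three classes are in the ratio $4:2:1$, for every input code. In the diffusive regime, the reaction time of any linear network becomes independent of its input. This gives the exact speed–accuracy curve of linear networks at every error level, and we show that excitatory networks also remain strictly slower than the DDM at every error level.

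**Keywords:** Spiking neural network, Hawkes process, Drift diffusion model, Inhibition, Sequential testing

**MSC Classification:** 60G55, 62L10, 60E15, 92B20

## 1 Introduction

A decision based on noisy evidence becomes more reliable when it is made later. The Drift Diffusion Model (DDM) of Ratcliff (1978) describes this trade-off by a drifted Brownian motion stopped at one of two boundaries. Its importance is not only empirical. It is the continuous limit of the sequential probability ratio test, which has the smallest mean duration among all tests with the same error probabilities (Wald and Wolfowitz, 1948; Gold and Shadlen, 2001). A derivation of the DDM from spiking neurons should therefore explain how a network manages to stop at the right time.

Jaffard, Mezzadri, Reynaud-Bouret and Tanré (2025) introduced the Hawkes counter model. Poisson neurons coding for the stimulus excite a layer of linear Hawkes neurons, the weights are learned by a local rule, and the first spike count to reach a threshold gives the answer. They coupled this network with a race of correlated Brownian motions, and asked whether other types of networks also approximate DDMs. In their scaling, drifts and thresholds have order $n$ and the noise has order $\sqrt n$, so that reaction times converge to constants. Their result does not say whether such a network, or a deeper one, can achieve the trade-off of the two-boundary DDM.

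Inhibition has long been thought to matter here. It is central in the models of Usher and McClelland (2001) and Wang (2002). Bogacz et al. (2006) showed that several models with inhibition reduce to the DDM, while the race model does not; see also van Ravenzwaaij et al. (2012). Zhang and Bogacz (2010) and Cain and Shea-Brown (2013) studied optimal tests on spike trains. Teodorescu and Usher (2013) separated independent races from competitive models by the fact that the former speed up when the losing option receives more input.

However, these works compare particular models. They leave open that a larger network, with recurrent connections, delays or well-chosen nonlinearities, could be optimal by excitation alone. Statistical theory does not exclude this either, since its limits (Wald, 1947; Chernoff, 1959; Dragalin et al., 1999) concern unconstrained observers.

In this work, we determine the optimal trade-off within three nested classes of Hawkes networks: linear, excitatory and signed. The architecture is unrestricted. For each class and each finite task, we prove a lower bound on the mean reaction time (Theorem 3.2), and we construct networks of the same class that attain it for all stimuli at once as the error tends to zero (Theorem 3.3). The signed limit is the classical one. To our knowledge, the linear and excitatory limits are new. They show that inhibition is necessary on every task (Corollary 3.4), and they lead to universal constants at low contrast (Theorem 3.6).

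We then fix the error level and consider the diffusive regime in which the DDM arises. The reaction time of every linear network becomes independent of its input (Theorem 4.1). Such networks are thus no better than an observer who chooses the viewing time in advance, and excitatory networks stay strictly behind the DDM (Theorem 4.2).

The lower bounds rest on one idea. A network without inhibition must answer an ambiguous stimulus quickly if that stimulus drives it more strongly than a clear one, even if the ambiguous stimulus never occurs in the task. Hoeffding (1960) bounded the duration of a test under such a third distribution, in connection with the problem of Kiefer and Weiss (1957), and we adapt his argument. For linear networks we also prove that delaying the input by $\delta$ delays the answer by at most $\delta$. This is an analogue of a known property of monotone, translation-invariant systems (Crandall and Tartar, 1980; Baccelli and Foss, 1995).

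Section 2 defines the task and the networks. Section 3 gives the three limits and compares them. Section 4 treats the diffusive regime. Appendix A lists the notations and Appendix B contains the proofs.

## 2 Hawkes counter networks

### 2.1 Framework

We keep the task of Jaffard et al. (2025). An object has a nature $o$ in a finite set $\mathcal O$, which is partitioned into at least two categories. The category of $o$ is $j(o)$, and we write $a\not\sim b$ when $j(a)\ne j(b)$.

Inequalities between vectors are coordinatewise, and $|\cdot|$ is the $\ell^1$ norm, which is also used for distances. The symbol $\Box$ stands for a positive constant that depends only on the task and may vary between occurrences.

### 2.2 The model

**Input neurons activity.** The inputs form a finite set $I$. When an object of nature $o$ is shown, they spike as independent Poisson processes $\Pi=(\Pi^i)_{i\in I}$ with rates $\gamma_o\in(0,\infty)^I$. We assume that $\gamma_a\neq\gamma_b$ whenever $a\not\sim b$. We write $\mathbb P_c$ for the law of the system under any rate vector $c$, and $\mathbb P_o=\mathbb P_{\gamma_o}$.

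**Network activity.** The other neurons form a finite set $V$. With $N^i=\Pi^i$ for $i\in I$, the spike count $N^v$ of $v\in V$ has conditional intensity
$$
\lambda^v_t=\phi_v\Big(\nu_v(t)+\sum_{u\in I\cup V}\int_{[0,t)}h^{u\to v}(t-s)\,dN^u_s\Big).
$$
The baselines $\nu_v$ and the kernels $h^{u\to v}$ are measurable and locally bounded. The functions $\phi_v:\mathbb R\to\mathbb R_+$ are nondecreasing and grow at most linearly. None of these depends on the object. No stability condition is imposed.

**Decision.** Some neurons are outputs. Each output $v$ has a threshold $\theta_v>0$ and is labelled by a category; several outputs may share a label. The reaction time is
$$
\tau=\inf\{t\ge0;\ N^v_t\ge\theta_v\text{ for some output }v\}.
$$
The choice $\hat j$ is the label of that output, ties being broken in a fixed order. The network is *$\alpha$-accurate* if $\mathbb P_o(\tau<\infty,\ \hat j=j(o))\ge1-\alpha$ for every $o$.

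**Definition 2.1.** Every such network is called *signed* (sig). It is *excitatory* (exc) if all its kernels are nonnegative. It is *linear* (lin) if, in addition, $\nu_v\ge0$ and $\phi_v(y)=y\vee0$ for every $v$.

A negative kernel $h^{v\to v}$, as used to model a reset or a refractory period, counts as inhibition.

**Comparison with the Hawkes counter model.** That model is the linear network with no hidden neuron, no baseline, and kernels $w^{i\to j}g$. Its weights change between trials. Conditionally on the past trials it is a fixed linear network, so our lower bounds apply at every stage of learning. The same is true for any rule that acts between trials and keeps the network in its class. We omit the minimal and maximal presentation times of that model.

### 2.3 Comparison of reaction times

**Proposition 2.2.** *Let $c,c'\in(0,\infty)^I$.*

1. *If the network is excitatory and $c'\ge c$, then $\tau$ under $\mathbb P_{c'}$ is stochastically smaller than $\tau$ under $\mathbb P_c$.*
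2. *If the network is linear, $s\ge1$ and $sc'\ge c$, then $\tau$ under $\mathbb P_{c'}$ is stochastically smaller than $s\tau$ under $\mathbb P_c$.*

In other words, an excitatory network cannot be made to hesitate by extra spikes, even if they support the opposite answer. A linear network is further constrained: lowering its input rates by one percent lengthens its reaction time by at most about one percent.

## 3 Speed–accuracy trade-off

### 3.1 Theoretical guarantees

For $x\ge0$ and $y>0$, let $k(x,y)=x\log(x/y)-x+y$. We set $k(0,0)=0$ and $k(x,0)=\infty$ for $x>0$. For spike counts $x\in\mathbb R_+^I$ and a duration $t\geq 0$, let
$$
K_a(x,t)=\sum_{i\in I}k(x^i,t\gamma^i_a),\qquad
\mathcal E(x,t)=\min_{a\not\sim b}\ K_a(x,t)\vee K_b(x,t).
$$
Here $K_a$ measures the evidence against nature $a$. The inequality $\mathcal E(x,t)>L$ means that at most one category contains a nature with $K_a(x,t)\le L$. This is the usual generalized likelihood ratio statistic (Schwarz, 1962).

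**Definition 3.1 (Evidence rates).** For $o\in\mathcal O$, let
$$
G^{\rm sig}_o=\{(\gamma_o,1)\},\qquad
G^{\rm exc}_o=\{(x,1);\ x\ge\gamma_o\},\qquad
G^{\rm lin}_o=\{(x,t);\ x\ge\gamma_o,\ t\ge1\}.
$$
The evidence rate of the class $\mathcal C\in\{\rm lin,exc,sig\}$ is
$$
C^{\mathcal C}_o=\min_{G^{\mathcal C}_o}\mathcal E .
$$

We have $0<C^{\rm fix}\le C^{\rm lin}_o\le C^{\rm exc}_o\le C^{\rm sig}_o$, where $C^{\rm fix}=\min_x\mathcal E(x,1)$. The two ends of this chain are classical. The rate $C^{\rm fix}$ is the Chernoff information, which governs tests of fixed duration (Chernoff, 1952). The rate $C^{\rm sig}_o=\min_{b\not\sim o}K_b(\gamma_o,1)$ governs unconstrained sequential tests.

**Theorem 3.2.** *Let $\alpha\in(0,1/2)$. Every $\alpha$-accurate network of class $\mathcal C$ satisfies, for every $o\in\mathcal O$,*
$$
C^{\mathcal C}_o\,\mathbb E_o[\tau]+\Box\sqrt{\mathbb E_o[\tau]}\ \ge\ \log\frac1{2\alpha}.
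$$

The constant does not depend on the network. The next theorem shows that the bound is sharp in each class.

**Theorem 3.3.** *Let $\varepsilon>0$. For each class $\mathcal C$ and every small enough $\alpha$, there is an $\alpha$-accurate feedforward network of class $\mathcal C$ such that*
$$
\mathbb E_o[\tau]\le(1+\varepsilon)\frac{\log(1/\alpha)}{C^{\mathcal C}_o}\qquad\text{for all }o\in\mathcal O .
$$
*It can be chosen as follows.*

1. *In the excitatory and signed classes, it has at most $|\mathcal O|(|I|+3)+2$ neurons, whose mean firing rates are bounded independently of $\alpha$. In the signed class, all negative kernels come from a single neuron, which receives all the inputs with equal weights.*
2. *In the linear class, it has one hidden layer.*
3. *In the linear class with $|\mathcal O|=2$, it has four outputs and no hidden neuron.*

Together, the two theorems give the exact trade-off:
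$$
\inf\big\{\mathbb E_o[\tau];\ \alpha\text{-accurate networks of class }\mathcal C\big\}\ \sim\ \frac{\log(1/\alpha)}{C^{\mathcal C}_o}\qquad(\alpha\to0).
$$
Item 1 says that the inhibition need not be selective. Item 3 says that, for two natures, depth and recurrence bring nothing to a linear network at this order. The network of item 2 is very large, and its purpose is to show that the linear bound cannot be improved on any task.

The proof, given in Appendix B.4, separates the question of when to stop from the question of what to answer. Only the first is constrained by the class. The most likely nature can always be selected by excitation alone, through small differences in latency.

### 3.2 Comparison between the three classes

**Corollary 3.4.** *On every task, $C^{\rm exc}_o<C^{\rm sig}_o$ for each nature $o$ that minimizes the total rate $|\gamma_o|$.*

Thus there is no task on which excitatory networks are asymptotically optimal. The loss is not bounded over tasks. Take one input and three natures with rates $1$, $2$ and $2+\varepsilon$, the first two forming one category. For the first nature, $C^{\rm sig}_o\ge1-\log2$, whereas $C^{\rm exc}_o\le k(2,2+\varepsilon)=O(\varepsilon^2)$.

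The standard model of perceptual discrimination is the *two-pool task*. It has two natures and two inputs, with $\gamma_1=(\gamma_+,\gamma_-)$, $\gamma_2=(\gamma_-,\gamma_+)$ and $\gamma_+>\gamma_-$.

**Proposition 3.5.** *In the two-pool task,*
$$
C^{\rm lin}_o=\gamma_+\log\frac{(\gamma_++\gamma_-)^2}{4\gamma_+\gamma_-},\qquad
C^{\rm exc}_o=k(\gamma_+,\gamma_-),\qquad
C^{\rm sig}_o=(\gamma_+-\gamma_-)\log\frac{\gamma_+}{\gamma_-}.
$$

For rates of 60 Hz and 40 Hz, the optimal times are in the ratio $3.31:1.87:1$. When $\gamma_-\to0$ the three rates are equivalent, so inhibition matters mainly for difficult discriminations. In that regime the comparison takes a universal form.

**Theorem 3.6.** *Consider two natures with rates $\gamma_1=\gamma+\varepsilon\beta$ and $\gamma_2=\gamma$, where $\gamma\in(0,\infty)^I$ and $\beta\in\mathbb R^I\setminus\{0\}$. Let*
$$
p=\frac{\sum_{i:\,\beta^i>0}(\beta^i)^2/\gamma^i}{\sum_{i\in I}(\beta^i)^2/\gamma^i},
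\qquad
r(p)=\begin{cases}1/p&\text{if }p\ge1/2,\\ 4(1-p)&\text{if }p\le1/2.\end{cases}
$$
*Then, as $\varepsilon\to0$,*
$$
\frac{C^{\rm sig}_o}{C^{\rm lin}_o}\to4\quad(o=1,2),\qquad
\frac{C^{\rm sig}_1}{C^{\rm exc}_1}\to r(p),\qquad
\frac{C^{\rm sig}_2}{C^{\rm exc}_2}\to r(1-p).
$$
*Moreover $r(p)\,r(1-p)=4$ for every $p$.*

The number $p$ is the share of the Fisher information carried by the neurons that prefer nature 1. By changing the input code, one can move the cost of missing inhibition from one stimulus to the other, but its geometric mean is always 2. Linear networks lose a factor 4, which is the whole classical advantage of sequential tests over tests of fixed duration.

## 4 Comparison with the Drift Diffusion Model

### 4.1 Reaction times of linear networks

We now keep the error level fixed. Errors survive in a large population only if the rates have order $n$ and differ between objects by order $\sqrt n$. This is the diffusive regime.

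**Theorem 4.1.** *Let $\bar c\in(0,\infty)^I$ and $T>0$. Given a linear network, let $\tau^\circ$ be its reaction time when each input $i$ spikes at the deterministic times $1/\bar c^{\,i},2/\bar c^{\,i},\dots$ One can construct $\tau$ and $\tau^\circ$ from the same internal noise, so that $\tau^\circ$ is independent of $\Pi$ and, for every rate vector $c$,*
$$
\mathbb E_c\big|\tau\wedge T-\tau^\circ\wedge T\big|\le\sum_{i\in I}\frac{T|c^i-\bar c^{\,i}|+2\sqrt{c^iT}+1}{\bar c^{\,i}} .
$$

For $\bar c=n\gamma$ and $c=n\gamma+O(\sqrt n)$, the bound is $O(n^{-1/2})$, uniformly over all linear networks. The reaction time may stay random in the limit, but its randomness is unrelated to the evidence, and easy and difficult objects take equally long. In the two-boundary DDM with a centered starting point, the mean reaction time decreases with the absolute drift. This model is therefore not a limit of linear networks in the diffusive regime, however their architecture varies with $n$.

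### 4.2 Trade-off at a fixed error level

Consider the two-pool task with $\gamma_\pm=n\pm\sqrt n/2$. The log-likelihood ratio
$$
W^n_t=(\Pi^1_t-\Pi^2_t)\log(\gamma_+/\gamma_-)
$$
converges to a Brownian motion with drift $\pm1$ and variance $2t$. The corresponding DDM with error probability $\alpha$ has mean reaction time
$$
w(\alpha)=(1-2\alpha)\log\frac{1-\alpha}{\alpha}.
$$
Let $T^{\mathcal C}_n(\alpha)$ be the infimum of $\mathbb E_1[\tau]\vee\mathbb E_2[\tau]$ over the $\alpha$-accurate networks of class $\mathcal C$. Let $\Phi$ be the standard normal distribution function, and define $z_\alpha$ by $\Phi(-z_\alpha)=\alpha$.

**Theorem 4.2.** *Let $\alpha\in(0,1/2)$. As $n\to\infty$, the following hold.*

1. *$T^{\rm lin}_n(\alpha)\to2z_\alpha^2$.*
2. *$T^{\rm sig}_n(\alpha)\to w(\alpha)$.*
3. *$\liminf T^{\rm exc}_n(\alpha)>w(\alpha)$. Furthermore,*
$$
2\Big(\sqrt{\log\tfrac1{2\alpha}+\tfrac14}-\tfrac12\Big)^2\le\liminf T^{\rm exc}_n(\alpha)\le\limsup T^{\rm exc}_n(\alpha)\le2\log\frac1\alpha .
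$$

Item 2 is Wald's theory and serves as the reference. The limit in item 1 is the duration of the best test of fixed length. At 5% errors it equals $5.41$, against $2.65$ for the DDM, so the loss is already large at the error rates of experiments. The proof shows that this limit is attained by the Hawkes counter model, with a strong and brief kernel and with the limit weights found by Jaffard et al. (2025). On this task their architecture is thus optimal in its class. The ratio $4:2:1$ reappears as $\alpha\to0$.

## 5 Conclusion

We have determined how fast a Hawkes network can decide, according to the signs of its connections and the linearity of its neurons. Linear networks cannot adapt their reaction time to weak evidence. Nonlinear excitatory networks can, but they cannot slow down in response to conflicting spikes. One unselective inhibitory neuron removes this last obstacle. Proposition 2.2 also gives inequalities between reaction time distributions that involve no network parameter, and that could be tested whenever the input rates are known.

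Some questions remain open. We have not identified the limit of $T^{\rm exc}_n(\alpha)$ at fixed $\alpha$. The networks of Theorem 3.3 are designed from the rates and use time-dependent baselines, and we do not show that a local rule learns them. Finally, correlated inputs would require other evidence rates.

## Appendix A Table of notations

| Notation | Description |
|---|---|
| $\mathcal O$, $j(o)$, $a\not\sim b$ | natures, category of $o$, natures in different categories |
| $I$, $\Pi$, $\gamma_o$ | input neurons, their counts, their rates |
| $V$, $N^v$, $\phi_v$, $\nu_v$, $h^{u\to v}$ | other neurons, counts, rate functions, baselines, kernels |
| $\tau$, $\hat j$ | reaction time and choice |
| $K_a$, $\mathcal E$ | evidence against $a$, evidence against all categories but one |
| $G^{\mathcal C}_o$, $C^{\mathcal C}_o$ | comparison set and evidence rate of class $\mathcal C$ |
| $\ell_a$, $X$, $Z$ | log-likelihood, rescaled input, rescaled input with time (Appendix B.1) |
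| $T^{\mathcal C}_n(\alpha)$, $w(\alpha)$ | optimal time in the diffusive regime, mean time of the DDM |

## Appendix B Proofs

### B.1 Preliminary lemmas

Fix a locally finite input. On a bounded time interval, the total intensity is at most an affine function of the number of past spikes, so the network does not explode. We use two standard constructions, which proceed spike by spike and give the same law (Brémaud and Massoulié, 1996; Ethier and Kurtz, 1986, Chapter 6).

- *Thinning.* The spikes of $v$ are the times of the points that lie under the graph of $\lambda^v$, in a unit Poisson measure on $\mathbb R_+^2$ attached to $v$.
- *Time change.* We have $N^v_t=Y^v(\Lambda^v_t)$, where $\Lambda^v_t=\int_0^t\lambda^v_s\,ds$ and $Y^v$ is a unit-rate Poisson process.

These Poisson measures or processes are independent of each other and of $\Pi$. We call them the internal noise. The $\sigma$-algebra $\mathcal F_t$ is generated by all the internal noise and by the input up to time $t$.

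**Lemma B.1.** *Construct an excitatory network by thinning, with the same noise, from two inputs such that every spike of the first is a spike of the second. Then their reaction times satisfy $\tau'\le\tau$.*

*Proof.* Let $N$ and $N'$ be the two solutions. Suppose that $t$ is the first time at which some $N^v$ has a spike that $N'^v$ lacks. Before $t$, every spike of $N$ is a spike of $N'$. The kernels are nonnegative and $\phi_v$ is nondecreasing, so $\lambda^v_t\le\lambda'^v_t$. The point accepted by $N^v$ is then accepted by $N'^v$, a contradiction. ∎

**Lemma B.2.** *Construct a linear network by time change, with the same noise, from two inputs $\Pi$ and $\Pi'$. The following holds pathwise, for all $T,\delta\ge0$. If $\Pi_t\le\Pi'_{t+\delta}$ for all $t\le T$, then $N^v_t\le N'^v_{t+\delta}$ for all $v$ and all $t\le T$. In particular, $\tau\le T$ implies $\tau'\le\tau+\delta$.*

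*Proof.* If the inequality fails for $v$ at some time, it already fails at the last spike of $N^v$ up to that time. There are finitely many spikes in $[0,T]$, so there is a first time $t$ at which it fails, say for $v$.

Let $s^u_m$ and $s'^u_m$ be the times of the $m$-th spike of $u\in I\cup V$ in the two solutions. By the choice of $t$, we have $s'^u_m\le s^u_m+\delta$ whenever $s^u_m<t$. The functions $\bar h^{u\to v}(r)=\int_0^rh^{u\to v}$ are nonnegative and nondecreasing, and $\nu_v\geq 0$. By linearity,
$$
\Lambda^v_t=\int_0^t\nu_v+\sum_u\sum_{m:\,s^u_m<t}\bar h^{u\to v}(t-s^u_m)
\le\int_0^{t+\delta}\nu_v+\sum_u\sum_{m:\,s'^u_m<t+\delta}\bar h^{u\to v}(t+\delta-s'^u_m)=\Lambda'^v_{t+\delta}.
$$
Applying the nondecreasing function $Y^v$ gives $N^v_t\le N'^v_{t+\delta}$, a contradiction. ∎

The next lemma is the bound of Hoeffding (1960), adapted to Poisson observations.

**Lemma B.3.** *Consider an $\alpha$-accurate network, natures $a\not\sim b$, and $c\in(0,\infty)^I$ with $\mathbb E_c[\tau]<\infty$. Then*
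$$
\log\frac1{2\alpha}\le\big(K_a(c,1)\vee K_b(c,1)\big)\mathbb E_c[\tau]+\frac12\Big(\mathbb E_c[\tau]\sum_ic^i\log^2\frac{\gamma^i_a}{\gamma^i_b}\Big)^{1/2}.
$$

*Proof.* On $\mathcal F_t$, the logarithm of $d\mathbb P_c/d\mathbb P_a$ is
$$
\mathcal L^a_t=tK_a(c,1)+\mathcal M^a_t,\qquad \mathcal M^a_t=\sum_i(\Pi^i_t-c^it)\log(c^i/\gamma^i_a).
$$
Every answer is wrong for $a$ or for $b$. By change of measure at time $\tau$ and Jensen's inequality,
$$
2\alpha\ge\mathbb E_c\big[e^{-\mathcal L^a_\tau}\mathbf 1_{\hat j\ne j(a)}+e^{-\mathcal L^b_\tau}\mathbf 1_{\hat j\ne j(b)}\big]\ge\exp\big(-\mathbb E_c[\mathcal L^a_\tau\vee\mathcal L^b_\tau]\big).
$$
By Wald's first identity, $\mathcal M^a_\tau$ and $\mathcal M^b_\tau$ are centered, so $\mathbb E_c[\mathcal M^a_\tau\vee\mathcal M^b_\tau]=\frac12\mathbb E_c|\mathcal M^a_\tau-\mathcal M^b_\tau|$. By his second identity,
$$
\mathbb E_c[(\mathcal M^a_\tau-\mathcal M^b_\tau)^2]=\mathbb E_c[\tau]\sum_ic^i\log^2(\gamma^i_a/\gamma^i_b).
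$$
The Cauchy–Schwarz inequality concludes. ∎

Let $\psi_a(\xi)=\sum_i\gamma^i_a(e^{\xi^i}-1)$ and $\ell_a(x,t)=\sum_ix^i\log\gamma^i_a-t|\gamma_a|$. Direct computation gives
$$
K_a(x,t)=\sup_{\xi\in\mathbb R^I}\{\xi\cdot x-t\psi_a(\xi)\},\qquad K_a+\ell_a=K_b+\ell_b. \tag{1}
$$
Hence $K_a$ is convex, lower semicontinuous and homogeneous of degree one. It vanishes only when $x=t\gamma_a$. It follows that $\mathcal E$ is lower semicontinuous, homogeneous of degree one and positive off the origin. Therefore $\mathcal E(z)\ge\Box|z|$, and the minima in Definition 3.1 are attained and positive.

For $L\geq 1$, let $X_t=\Pi_{Lt}/L$ and $Z_t=(X_t,t)$. Let $B_T=2+2T\max_a|\gamma_a|$. Markov's inequality applied to $e^{|\Pi_{LT}|}$ gives
$$
\mathbb P_a(|X_T|>B_T)\le e^{-2L}. \tag{2}
$$

**Lemma B.4.** *Let $T>0$, and let $G\subset\mathbb R_+^I\times\mathbb R_+$ be a closed set on which $\mathcal E>1$. There is $\rho_0>0$ such that, for every $a\in\mathcal O$, as $L\to\infty$,*
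$$
\mathbb P_a\big(\exists t\le T,\ \exists b\not\sim a:\ \operatorname{dist}(Z_t,G)\le\rho_0\ \text{ and }\ \ell_b(Z_t)\ge\ell_a(Z_t)-\rho_0\big)=o(e^{-L}).
$$

*Proof.* Fix $a$. Let $F(\rho)$ be the set of $z=(x,t)$ with $|x|\le B_T$, $t\le T$, $\operatorname{dist}(z,G)\le\rho$, and $\ell_b(z)\ge\ell_a(z)-\rho$ for some $b\not\sim a$. These sets are compact and decrease to $F(0)$.

On $F(0)$, (1) gives $K_a\ge K_b$ for some $b\not\sim a$, hence $K_a\ge\mathcal E>1$. By lower semicontinuity, $K_a>1+\kappa$ on $F(0)$ for some $\kappa>0$. By (1) again, $F(0)$ is covered by finitely many open half-spaces $\{\xi\cdot x-t\psi_a(\xi)>1+\kappa\}$. By compactness, they also cover $F(\rho_0)$ for some $\rho_0>0$.

Under $\mathbb P_a$, the process $\exp\big(L(\xi\cdot X_t-t\psi_a(\xi))\big)$ is a positive martingale with mean one. So $Z$ enters each half-space with probability at most $e^{-(1+\kappa)L}$. We conclude with (2). ∎

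### B.2 Proof of Proposition 2.2

For item 1, add to $\Pi$ an independent Poisson process with rates $c'-c$ and apply Lemma B.1.

For item 2, we may assume by item 1 that $c'=c/s$. If $\Pi$ has rates $c$, then $\Pi'_t=\Pi_{t/s}$ has rates $c'$. On $\{\tau<\infty\}$, take $T=\tau$ and $\delta=(s-1)\tau$. For $t\le T$ we have $(t+\delta)/s\ge t$, so $\Pi'_{t+\delta}\ge\Pi_t$. Lemma B.2 gives $\tau'\le s\tau$. ∎

### B.3 Proof of Theorem 3.2

We may assume that $\mathbb E_o[\tau]<\infty$. Choose $(x,s)\in G^{\mathcal C}_o$ and $a\not\sim b$ such that $K_a(x,s)\vee K_b(x,s)=C^{\mathcal C}_o$, and let $c=x/s$. Then $\mathbb E_c[\tau]\le s\,\mathbb E_o[\tau]$. This is trivial in the signed class and follows from Proposition 2.2 in the other two. By Lemma B.3 and homogeneity,
$$
\log\frac1{2\alpha}\le C^{\mathcal C}_o\,\mathbb E_o[\tau]+\frac12\Big(\mathbb E_o[\tau]\sum_ix^i\log^2\frac{\gamma^i_a}{\gamma^i_b}\Big)^{1/2}. \tag{3}
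$$
This is the claim. ∎

### B.4 Proof of Theorem 3.3

Let $L=\log(1/\alpha)$. Choose numbers $t_o$ with $1<t_oC^{\mathcal C}_o<1+\varepsilon$, and choose $H>1+\max_ot_o$ with $HC^{\rm fix}>1$. Let $B=B_{H+2}$ and
$$
G=\{(x,t);\ t\ge H\}\cup\bigcup_{o}t_oG^{\mathcal C}_o .
$$
This set is closed, and $\mathcal E>1$ on it by homogeneity. Let $\rho_0$ be given by Lemma B.4 with $T=H+2$.

#### Item 1: excitatory and signed networks

We measure time in units of $L$. We choose, in this order and independently of $L$, small numbers $\rho<1\wedge\min_ot_o$, $\eta\le\rho$ and $\delta\le\eta/8$, and then a large rate $R$. We construct the network by time change, and write $\bar N^v_t=N^v_{Lt}/(RL)$ and $\bar\tau=\tau/L$.

• *The network.* A *unit* is a neuron with $\phi_v=R\,\mathbf 1_{[0,\infty)}$. It is *active* when its intensity equals $R$. With constant kernels, a unit can be made active exactly when a given linear combination of spike counts is at least a given function of time.

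- *Detectors.* For $o\in\mathcal O$ and $i\in I$, the unit $(o,i)$ is active at $t\in[t_o,t_o+\eta]$ when $X^i_{t-}\ge t_o\gamma^i_o-\rho$. Outside this window, its condition is $X^i_{t-}\ge B+1$.
- *Inhibition, in the signed class only.* A linear neuron $\iota$ receives every input through the kernel $R\,\mathbf 1_{[0,1]}$, in the original time scale. Each $o$ has one more detector, which is active exactly when $t\in[t_o,t_o+\eta]$ and $\bar N^\iota_{t-}\le t_o|\gamma_o|+3\rho$.
- *Gates.* Let $d$ be the number of detectors per nature. The gate of $o$ is a unit which is active when the sum of $\bar N^v_{t-}$ over the detectors of $o$ is at least $(d-\frac12)\eta$. One more gate is active when $t\ge H$. A gate that becomes active stays active.
- *Outputs.* Choose $M$ so that all the linear forms $\ell_b(z)+M|z|$ have nonnegative coefficients. Choose $\Theta$ strictly larger than their values on $\{|x|\le B,\ t\le H+1\}$. For $b\in\mathcal O$, the output $b$ is a unit with label $j(b)$ and threshold $\theta_b=1$. It is active when
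$$
U_b(t):=\ell_b(Z_{t-})+M|Z_{t-}|+\frac{2\Theta}{\eta}\sum_{v\text{ gate}}\bar N^v_{t-}\ \ge\ \Theta .
$$

Each $U_b$ is nondecreasing in $t$. The network has the announced size, signs and firing rates.

• *A good event.* Let $\Omega$ be the event on which:

- (i) $|X_{H+2}|\le B$;
- (ii) $|X_t-X_{s-}|\le\rho$ whenever $s\le t\le H+1$ and $t-s\le\eta$;
- (iii) $|Y^v(RLu)/(RL)-u|\le\delta$ for all $v\in V$ and all $u\le B+H+1$.

Every interval in (ii) lies in one of $O(1/\eta)$ fixed intervals of length $2\eta$. Under $\mathbb P_a$, each of these contains more than $\rho L$ spikes with probability at most $(2e\eta|\gamma_a|/\rho)^{\rho L}$. This is at most $e^{-2L}$ for small $\eta$. For (iii), we use the maximal Bernstein inequality
$$
\mathbb P\big(\sup_{u\le u_0}|Y^v(u)-u|>y\big)\le2e^{-3y^2/(8u_0)},\qquad 0\le y\le u_0,
$$
and take $R$ large. With (2), we get $\mathbb P_a(\Omega^c)=O(e^{-2L})$.

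Let us work on $\Omega$, up to time $H+1$. By (i), the detectors are inactive outside their windows. By (iii), the count $\bar N^v_t$ of a unit is within $\delta$ of the time it has spent active. In particular, a unit that has been active for a time $2\delta$ has spiked. Since $R|\Pi_{Lt-1}|\le\Lambda^\iota_{Lt}\le R|\Pi_{Lt}|$, for $L\ge1/\eta$ and $t\geq\eta$ we also have
$$
|X_t|-2\rho\le\bar N^\iota_{t-}\le|X_t|+\rho. \tag{4}
$$

• *Study of the gates.* Take $\delta<\eta/(2d)$. If one detector of $o$ has not spiked, the sum seen by the gate is at most $(d-1)(\eta+\delta)<(d-\frac12)\eta$, so the gate is inactive. If all the detectors of $o$ are active throughout the window, the sum reaches $d(\eta-\delta)>(d-\frac12)\eta$, so the gate is active after $t_o+\eta$.

Let $\sigma\le H$ be the infimum of the times at which some gate is active. By the choice of $\Theta$, no output is active before $\sigma$. From time $\sigma+3\eta/4$ on, some gate has count at least $3\eta/4-\delta\ge\eta/2$, so all outputs are active. Therefore
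$$
\sigma\le\bar\tau\le\sigma+\eta. \tag{5}
$$

If $\sigma=H$, then $Z_{\bar\tau}\in G$. Otherwise, there is a nature $o$ such that $\sigma\in[t_o,t_o+\eta]$ and every detector of $o$ has been active by time $\sigma$. Then $X^i_{\bar\tau}\ge t_o\gamma^i_o-\rho$ for every $i$, and $\bar\tau\in[t_o,t_o+2\eta]$. In the signed class, (4) and (ii) also give $|X_{\bar\tau}|\le t_o|\gamma_o|+7\rho$. Together with the lower bounds on the coordinates, this forces $|X_{\bar\tau}-t_o\gamma_o|\le\Box\rho$. In all cases,
$$
\operatorname{dist}(Z_{\bar\tau},G)\le\Box\rho. \tag{6}
$$

• *Study of the choice.* Let $b$ be the winning output, so that $U_b(\bar\tau)\ge\Theta$. For every $a$ we have $U_a(\bar\tau-3\delta)<\Theta$, since otherwise the output $a$ would have spiked by time $\bar\tau-\delta$. By (ii) and (iii),
$$
U_a(\bar\tau)-U_a(\bar\tau-3\delta)\le\Box\rho+\frac{2\Theta}{\eta}(|\mathcal O|+1)\,5\delta\le\Box\rho
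$$
for small $\delta$. Hence $U_b(\bar\tau)\ge U_a(\bar\tau)-\Box\rho$. Cancelling the common terms and using (ii), we obtain
$$
\ell_b(Z_{\bar\tau})\ge\ell_a(Z_{\bar\tau})-\Box\rho. \tag{7}
$$
Take $\rho$ so small that the terms $\Box\rho$ in (6) and (7) are at most $\rho_0$. By Lemma B.4, the error probability is $o(e^{-L})$ under every nature.

• *Study of the reaction time.* Under $\mathbb P_o$, with probability tending to one, $\Omega$ holds and $|X_{t_o-}-t_o\gamma_o|\le\rho$. By (ii) and (4), all the detectors of $o$ are then active throughout the window. So $\bar\tau\le t_o+2\eta$ by (5).

Whatever the input, all outputs are active once the gate that opens at time $H$ has emitted $\lceil RL\eta/2\rceil$ spikes. Thus $\tau$ is at most $HL$ plus a sum of $O(L)$ exponential variables of rate $R$. It follows that $\tau<\infty$ almost surely and that $\mathbb E_o[\bar\tau^2]$ is bounded in $L$. Hence $\limsup_L\mathbb E_o[\tau]/L\le t_o+2\eta$, which is less than $(1+\varepsilon)/C^{\mathcal C}_o$ for small $\rho$.

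#### Item 2: linear networks

We return to the original time scale. Here $G$ is upward closed.

• *An ideal rule.* Add a clock, indexed by $0$, which spikes at the times $1,2,\dots$, and let $\tilde Z_t=(\Pi_t,\lfloor t\rfloor)$. Let $\mathcal G$ be the finite set of integer points $q=(x,m)\in LG$ with $|x|\le BL$ and $m\le\lceil HL\rceil$. For $q\in\mathcal G$, set
$$
s_q=\inf\{t;\ \tilde Z_t\ge q\},\qquad d_q=\frac1{2+|q|}.
$$
Label $q$ by $j(b)$, where $b$ maximizes $\ell_b(q)$. The ideal rule stops at time $\min_q(s_q+d_q)$ and answers with the label of any minimizer.

Since $(0,\lceil HL\rceil)\in\mathcal G$, this time is less than $\lceil HL\rceil+1\le(H+2)L$. Let $q$ be a minimizer and suppose that $|X_{H+2}|\le B$. Then $q'=\tilde Z_{s_q}$ belongs to $\mathcal G$, and it satisfies $q'\ge q$ and $s_{q'}=s_q$. If $q'\ne q$, then $d_{q'}<d_q$, which is impossible. Hence $q=\tilde Z_{s_q}$.

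It follows that $z=Z_{s_q/L}$ lies in $G$, and that the nature $b$ labelling $q$ satisfies $\ell_b(z)\ge\ell_a(z)-\Box/L$ for all $a$. By (2) and Lemma B.4, the probability that some minimizer has a wrong label is $o(e^{-L})$.

For large $L$, the point $q_o=(\lceil Lt_o\gamma_o\rceil,\lceil Lt_o\rceil)$ belongs to $\mathcal G$, and $s_{q_o}/L\to t_o$ in $\mathbb P_o$-probability. The mean time of the ideal rule is therefore at most $(t_o+o(1))L$.

• *Realization by a linear network.* Fix $L$ large. Let $s^i_m$ be the spike times of $i\in I\cup\{0\}$, with $s^i_0=0$, so that $s_q=\max_is^i_{q^i}$. For each such $i$, introduce a pool of $P$ linear relay neurons, each with intensity
$$
\frac{R^2}{P}\sum_{m\ge1}\mathbf 1_{(0,1/R]}(t-s^i_m).
$$
For $i=0$, this intensity is a baseline. Each spike of $i$ thus causes, within time $1/R$, a Poisson number of spikes with mean $R$ in its pool.

For each $q\in\mathcal G$, consider every set $S$ made of $\lceil R(q^i-\frac12)_+\rceil$ relays from each pool $i$. To each pair $(q,S)$, attach an output with the label of $q$ and with threshold $Q(|S|-\frac12)$. It receives the kernel $Q^2\mathbf 1_{(d_q,d_q+1/Q]}$ from each relay in $S$. Finally, add one output with any label, threshold $1$ and baseline $\mathbf 1_{t>T_0}$, where $T_0=(H+2)L+1$.

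We choose $R$, then $P$, then $Q$ large. All times below are truncated at $T_0$.

1. The law of the total count of a pool does not depend on $P$. By the law of large numbers, as $R\to\infty$, the time of its $\lceil R(q^i-\frac12)_+\rceil$-th spike converges in probability to $s^i_{q^i}$.
2. For fixed $R$, as $P\to\infty$, the probability that some relay spikes twice before $T_0$ tends to zero. When no relay does, the first time at which all the members of some set $S$ attached to $q$ have spiked is the maximum over $i$ of the times in step 1.
3. For fixed $R$ and $P$, there are finitely many outputs. Each spike of a relay in $S$ gives the output $(q,S)$ a Poisson number of spikes with mean $Q$. As $Q\to\infty$, with probability tending to one, $|S|-1$ relay spikes do not bring it to its threshold, while $|S|$ do. This happens within time $1/Q$ after the delay $d_q$.

So, simultaneously for all $q$, the first crossing time among the outputs attached to $q$ can be made arbitrarily close in probability to $s_q+d_q$. With probability arbitrarily close to one, the winner is then attached to a minimizer. Moreover, $\tau$ is at most $T_0$ plus a standard exponential variable, so its mean approaches that of the ideal rule. This proves item 2.

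#### Item 3: two natures

Now $\mathcal E=K_1\vee K_2$ is convex. The set $D=\{\mathcal E\le1\}$ is convex and compact, contains the origin, and is disjoint from the orthant $t_oG^{\rm lin}_o$. Strict separation gives a vector $w_o\ge0$ with
$$
\max_{z\in D}w_o\cdot z<1<w_o\cdot(t_o\gamma_o,t_o).
$$
After a small perturbation, all entries of $w_o$ are positive. For small $\rho>0$, the four linear forms $f_{o,b}(z)=w_o\cdot z+\rho\,\ell_b(z)$ have positive coefficients and satisfy the same two inequalities.

Stop at the first time at which some $f_{o,b}(Z_t)\ge1$, and answer $j(b)$. This rescaled time is bounded by a constant. Under $\mathbb P_o$, it is at most $t_o$ with probability tending to one. At that time $f_{o,a}(Z_t)\le1+O(1/L)$ for both values of $a$, so $\ell_b(Z_t)\ge\ell_a(Z_t)-O(1/L)$. The closed set $\bigcup_{o,b}\{f_{o,b}\ge1\}$ is disjoint from $D$. Applied to this set, Lemma B.4 bounds the error probability by $o(e^{-L})$, however ties are broken.

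Write $f_{o,b}(x,t)=\sum_if^ix^i+f^0t$. We realize this form by a linear output with baseline $Rf^0$, kernels $R^2f^i\mathbf 1_{(0,1/R]}$ and threshold $RL$. The function $t\mapsto f_{o,b}(\Pi_t,t)$ is strictly increasing. So, for fixed $L$, the crossing time of this output converges in probability to the ideal one as $R\to\infty$. The baseline alone bounds its second moment, so the mean reaction times converge too. ∎

### B.5 Proofs of Corollary 3.4 and Proposition 3.5

Let $o$ minimize $|\gamma_o|$, and let $b\not\sim o$ satisfy $K_b(\gamma_o,1)=C^{\rm sig}_o$. Since $\gamma_b\ne\gamma_o$ and $|\gamma_b|\ge|\gamma_o|$, there is $i$ with $\gamma^i_b>\gamma^i_o$. Let $x$ be obtained by raising slightly the $i$-th coordinate of $\gamma_o$. Then $K_b(x,1)<C^{\rm sig}_o$, while $K_o(x,1)$ is close to zero. This proves the corollary.

In the two-pool task, the value of $C^{\rm sig}_o$ is immediate, and by symmetry we may take $o=1$. If $x^1\ge\gamma_+$, then $K_2(x,1)\ge k(\gamma_+,\gamma_-)$. At $x=(\gamma_+,\gamma_+)$, both $K_1(x,1)$ and $K_2(x,1)$ equal this value. This gives $C^{\rm exc}_1$.

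Let $m=(\gamma_++\gamma_-)/2$. In (1), take $\xi^i=\log(m/\gamma^i_a)$, for which $\psi_a(\xi)=0$. Doing so for $a=1$ and $a=2$, we obtain
$$
\mathcal E(x,t)\ge(x^1\vee x^2)\log\frac m{\gamma_-}+(x^1\wedge x^2)\log\frac m{\gamma_+}\ge(x^1\vee x^2)\log\frac{m^2}{\gamma_+\gamma_-}.
$$
On $G^{\rm lin}_1$ we have $x^1\ge\gamma_+$, and equality holds at $x=(\gamma_+,\gamma_+)$, $t=\gamma_+/m$. This gives $C^{\rm lin}_1$. ∎

### B.6 Proof of Theorem 3.6

Let $\|u\|^2=\frac12\sum_i(u^i)^2/\gamma^i$. We may assume that $\|\beta\|=1$ and $\varepsilon>0$. Uniformly for $u$ in compact sets,
$$
\varepsilon^{-2}\,\mathcal E(\gamma_1+\varepsilon u,1)\to\|u\|^2\vee\|u+\beta\|^2 .
$$
In particular, $C^{\rm sig}_o\sim\varepsilon^2$. Since $k(x,y)\ge(\sqrt x-\sqrt y)^2$, the minimizers that define $C^{\rm fix}$ and $C^{\rm exc}_o$ lie within $O(\varepsilon)$ of $\gamma$. We can therefore pass to the limit in these minima. Minimizing over all $u$ gives $C^{\rm fix}\sim\varepsilon^2/4$.

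Let $x$ attain $C^{\rm fix}$, and let $s=1\vee\max_i\gamma^i_o/x^i=1+O(\varepsilon)$. Then $(sx,s)\in G^{\rm lin}_o$, so $C^{\rm fix}\le C^{\rm lin}_o\le sC^{\rm fix}$. This proves the first limit.

Among the vectors $u\ge0$ with $\|u\|=y$, we have
$$
\|u+\beta\|^2\ge y^2-2y\sqrt{1-p}+1=p+\big(y-\sqrt{1-p}\big)^2.
$$
Equality holds when $u$ is a nonnegative multiple of the negative part of $\beta$. Hence
$$
\varepsilon^{-2}C^{\rm exc}_1\to\min_{y\ge0}\ y^2\vee\Big(p+\big(y-\sqrt{1-p}\big)^2\Big).
$$
If $p\ge1/2$, the minimum equals $p$ and is attained at $y=\sqrt{1-p}$. If $p<1/2$, it is attained where the two terms are equal, at $y=1/(2\sqrt{1-p})$, and it equals $1/(4(1-p))$. In both cases it is $1/r(p)$. For nature 2, the same computation applies with $-\beta$ in place of $\beta$, which replaces $p$ by $1-p$. ∎

### B.7 Proof of Theorem 4.1

Let $\Pi^{\circ,i}_t=\lfloor\bar c^{\,i}t\rfloor$, and construct both networks by time change with the same noise. Set
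$$
\Delta=\max_i\frac{1+\sup_{t\le T}|\Pi^i_t-\bar c^{\,i}t|}{\bar c^{\,i}} .
$$
Then $\Pi_t\le\Pi^\circ_{t+\Delta}$ for $t\le T$, and $\Pi^\circ_t\le\Pi_{t+\Delta}$ for $t\le T-\Delta$. By Lemma B.2, $\tau\le T$ implies $\tau^\circ\le\tau+\Delta$, and $\tau^\circ\le T-\Delta$ implies $\tau\le\tau^\circ+\Delta$. Therefore $|\tau\wedge T-\tau^\circ\wedge T|\le\Delta$. Doob's inequality gives $\mathbb E_c\sup_{t\le T}|\Pi^i_t-c^it|\le2\sqrt{c^iT}$, and the bound follows. ∎

### B.8 Proof of Theorem 4.2

Let $\zeta_n=\log(\gamma_+/\gamma_-)$. As $n\to\infty$,
$$
\zeta_n\to0,\qquad \mu_n:=(\gamma_+-\gamma_-)\zeta_n\to1,\qquad k(\gamma_+,\gamma_-)\to\tfrac12,\qquad 2\gamma_+\zeta_n^2\to2 .
$$

• *Lower bound for linear networks.* Let $e_n(t)$ be the smallest average error probability of a test that observes the input on $[0,t]$. It is attained by the sign of $W^n_t$. By the central limit theorem, $e_n(t)\to e(t):=\Phi(-\sqrt{t/2})$. The convergence is locally uniform, because $e_n$ is nonincreasing and $e$ is continuous. The function $e$ is convex and strictly decreasing.

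Consider $\alpha$-accurate linear networks. Fix $T>0$ and $\delta\in(0,1)$. Apply Theorem 4.1 with $\bar c=(n,n)$ and horizon $T+1$, and let $S=\tau^\circ\wedge T+\delta$. Uniformly over the networks and for both natures,
$$
\mathbb P_o(\tau^\circ\le T,\ \tau>S)=o(1),\qquad \mathbb E[S]\le\mathbb E_o[\tau]+\delta+o(1).
$$
Consider the rule that answers $\hat j$ if $\tau\le S$, and $j(1)$ otherwise. Given the internal noise, it is a test of fixed duration $S$. Hence $\mathbb E[e_n(S)\mathbf 1_{\tau^\circ\le T}]\le\alpha+o(1)$. On $\{\tau^\circ>T\}$ we have $e(S)\le e(T)$. By Jensen's inequality,
$$
e(\mathbb E[S])\le\mathbb E[e(S)]\le\alpha+e(T)+o(1).
$$
Letting $n\to\infty$, then $T\to\infty$ and $\delta\to0$, we get $\liminf T^{\rm lin}_n(\alpha)\ge e^{-1}(\alpha)=2z_\alpha^2$.

• *Upper bound for linear networks.* Let $t>2z_\alpha^2$ and $m=\lceil nt\rceil$. Output $j$ receives only input $j$, through the kernel $R^2\mathbf 1_{(0,1/R]}$ with $R\geq 1$, and has threshold $R(m-\frac12)$. The number of input spikes that it needs is independent of the input and has mean at most $m+2$. So $\mathbb E_o[\tau]\le(m+2)/\gamma_++1/R$.

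As $R\to\infty$, the winner is the output whose input first emits $m$ spikes. The error probability therefore converges to
$$
\mathbb P\big(\mathrm{Bin}(2m-1,\gamma_-/(2n))\ge m\big),
$$
which tends to $e(t)<\alpha$ as $n\to\infty$. Hence $\limsup T^{\rm lin}_n(\alpha)\le t$, and item 1 follows.

• *Upper bounds for the other classes.* We use two outputs, which are units of rate $R\ge1$ with threshold $1$.

In the signed class, they are active when $W^n_{t-}\ge A'$ and when $W^n_{t-}\le-A'$ respectively, where $A'>A:=\log\frac{1-\alpha}\alpha$. As $R\to\infty$, the choice and the reaction time converge to those of Wald's test. Its error probability is less than $\alpha$, and its mean duration tends to $A'\tanh(A'/2)$ as $n\to\infty$. This tends to $w(\alpha)$ as $A'\downarrow A$.

In the excitatory class, output $j$ is active when $\mathcal V^j_{t-}\ge\log(1/\alpha)$, where
$$
\mathcal V^j_t=\zeta_n\Pi^j_t-(\gamma_+-\gamma_-)t .
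$$
For the wrong output, $e^{\mathcal V^j}$ is a martingale with mean one, so the error probability is at most $\alpha$. For the correct output, $\mathcal V^j$ has drift $k(\gamma_+,\gamma_-)$. By Wald's identity, it first exceeds $\log(1/\alpha)$ after a mean time of at most $(\log(1/\alpha)+\zeta_n)/k(\gamma_+,\gamma_-)$, which tends to $2\log(1/\alpha)$. This passage time bounds $\limsup_{R\to\infty}\tau$.

In both cases, $\tau$ is at most the last time at which the correct output is inactive, plus a standard exponential variable. This bound does not depend on $R$, and it is integrable because the drift is positive and the increments have exponential moments. We may thus let $R\to\infty$ in the expectations.

• *Lower bound for signed networks.* Consider an $\alpha$-accurate network with finite mean times. Let $\bar{\mathbb P}=(\mathbb P_1+\mathbb P_2)/2$ and $\pi=1/(1+e^{|W^n_\tau|})$. Under $\bar{\mathbb P}$, the conditional probability of an error given $\mathcal F_\tau$ is at least $\pi$, so $\bar{\mathbb E}[\pi]\le\alpha$. By Wald's identity,
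$$
\mu_n\bar{\mathbb E}[\tau]=\tfrac12\big(\mathbb E_1[W^n_\tau]-\mathbb E_2[W^n_\tau]\big)=\bar{\mathbb E}\big[W^n_\tau\tanh(W^n_\tau/2)\big]=\bar{\mathbb E}[w(\pi)].
$$
The function $w$ is decreasing on $(0,1/2]$, and $w''(y)=y^{-2}(1-y)^{-2}\ge16$. A Taylor expansion at $\alpha$ gives
$$
\mu_n\bar{\mathbb E}[\tau]\ge w(\alpha)+8\,\bar{\mathbb E}[(\pi-\alpha)^2]. \tag{8}
$$
This completes item 2.

• *Lower bounds for excitatory networks.* Let $c=(\gamma_+,\gamma_+)$. Inequality (3), with $x=c$, shows that $T_*=\liminf T^{\rm exc}_n(\alpha)$ satisfies $\log\frac1{2\alpha}\le T_*/2+\sqrt{T_*/2}$. Solving for $T_*$ gives the explicit bound.

Suppose now that $T_*\le w(\alpha)$. Along a subsequence, there are $\alpha$-accurate excitatory networks with $\mathbb E_1[\tau]\vee\mathbb E_2[\tau]\le w(\alpha)+o(1)$. By (8), $\pi\to\alpha$ in probability, so $|W^n_\tau|\to A$ in $\mathbb P_1$-probability.

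Proposition 2.2 gives $\mathbb E_c[\tau]\le\mathbb E_1[\tau]$. The relative entropy of $\mathbb P_c$ with respect to $\mathbb P_1$ on $\mathcal F_\tau$ equals $k(\gamma_+,\gamma_-)\mathbb E_c[\tau]$, so it is bounded by a constant $\kappa$. For $F\in\mathcal F_\tau$, the entropy inequality gives
$$
\mathbb P_c(F)\log\frac1{\mathbb P_1(F)}\le\kappa+\log2 .
$$
Hence $|W^n_\tau|\to A$ in $\mathbb P_c$-probability as well.

Under $\mathbb P_c$, the process $W^n$ is a martingale, and Wald's second identity gives $\mathbb E_c[(W^n_\tau)^2]=2\gamma_+\zeta_n^2\,\mathbb E_c[\tau]$. By Fatou's lemma,
$$
\frac{A^2}2\le\liminf\mathbb E_c[\tau]\le w(\alpha)=A\tanh(A/2)<\frac{A^2}2 .
$$
This contradiction completes item 3. ∎

## References

Baccelli, F., Foss, S.: On the saturation rule for the stability of queues. J. Appl. Probab. 32, 494–507 (1995)

Bogacz, R., Brown, E., Moehlis, J., Holmes, P., Cohen, J.D.: The physics of optimal decision making: a formal analysis of models of performance in two-alternative forced-choice tasks. Psychol. Rev. 113, 700–765 (2006)

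Brémaud, P., Massoulié, L.: Stability of nonlinear Hawkes processes. Ann. Probab. 24, 1563–1588 (1996)

Cain, N., Shea-Brown, E.: Impact of correlated neural activity on decision-making performance. Neural Comput. 25, 289–327 (2013)

Chernoff, H.: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Statist. 23, 493–507 (1952)

Chernoff, H.: Sequential design of experiments. Ann. Math. Statist. 30, 755–770 (1959)

Crandall, M.G., Tartar, L.: Some relations between nonexpansive and order preserving mappings. Proc. Amer. Math. Soc. 78, 385–390 (1980)

Dragalin, V.P., Tartakovsky, A.G., Veeravalli, V.V.: Multihypothesis sequential probability ratio tests. I. Asymptotic optimality. IEEE Trans. Inform. Theory 45, 2448–2461 (1999)

Ethier, S.N., Kurtz, T.G.: Markov Processes: Characterization and Convergence. Wiley, New York (1986)

Gold, J.I., Shadlen, M.N.: Neural computations that underlie decisions about sensory stimuli. Trends Cogn. Sci. 5, 10–16 (2001)

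Hoeffding, W.: Lower bounds for the expected sample size and the average risk of a sequential procedure. Ann. Math. Statist. 31, 352–368 (1960)

Jaffard, S., Mezzadri, G., Reynaud-Bouret, P., Tanré, E.: Spiking neural models for decision-making tasks with learning. arXiv:2506.09087 (2025)

Kiefer, J., Weiss, L.: Some properties of generalized sequential probability ratio tests. Ann. Math. Statist. 28, 57–74 (1957)

Ratcliff, R.: A theory of memory retrieval. Psychol. Rev. 85, 59–108 (1978)

Schwarz, G.: Asymptotic shapes of Bayes sequential testing regions. Ann. Math. Statist. 33, 224–236 (1962)

Teodorescu, A.R., Usher, M.: Disentangling decision models: from independence to competition. Psychol. Rev. 120, 1–38 (2013)

Usher, M., McClelland, J.L.: The time course of perceptual choice: the leaky, competing accumulator model. Psychol. Rev. 108, 550–592 (2001)

van Ravenzwaaij, D., van der Maas, H.L.J., Wagenmakers, E.-J.: Optimal decision making in neural inhibition models. Psychol. Rev. 119, 201–215 (2012)

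Wald, A.: Sequential Analysis. Wiley, New York (1947)

Wald, A., Wolfowitz, J.: Optimum character of the sequential probability ratio test. Ann. Math. Statist. 19, 326–339 (1948)

Wang, X.-J.: Probabilistic decision making by slow reverberation in cortical circuits. Neuron 36, 955–968 (2002)

Zhang, J., Bogacz, R.: Optimal decision making on the basis of evidence represented in spike trains. Neural Comput. 22, 1113–1148 (2010)
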